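# The Price of Strong Monotonicity without Soft Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear student trained by knowledge distillation is *strongly monotone*: enlarging its training set never increases its angle to the teacher. Phuong and Lampert proved this and proposed the property as a principle for designing sample-efficient learners. We determine how far the principle carries with hard labels. First, it is incompatible even with weak learning. Every strongly monotone hard-label learner has risk $1/2-o(1)$, at all sample sizes, on some task in $\mathbb R^d$ with margin $1/d$. Second, monotonicity on datasets of up to $N\ge d^2$ points inflates the achievable angle by a worst-case factor of $\Theta((d\min\{d,\log N\})^{1/4})$. Third, for a Gaussian input distribution of condition number two and polynomial $N$, it raises the sample complexity from $\Theta(d/\epsilon)$ to $\tilde\Theta(d^{5/4}/\epsilon)$.

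## 1 Introduction

In 2019, Phuong & Lampert showed that a linear student trained on a teacher's soft labels learns the projection of the teacher's weight vector onto the span of the data. More data means a larger span, so the angle between student and teacher can only shrink. They named this property *strong monotonicity* and built their risk bound on it.

They also made two remarks. One is that learning from hard labels lacks the property, which they illustrated experimentally for one learner. The other is that the property might guide the design of new algorithms. The failure of one learner, however, does not exclude a better one that is both strongly monotone and sample-efficient.

In this work, we consider all rules that map a set of hard-labelled examples to a linear classifier, with no computational restriction. Our main results are: **1) No strongly monotone rule can weakly learn.** There is a task with a margin on which it stays near chance level forever, whereas distillation has zero risk after $d$ examples. **2) We find the price of strong monotonicity up to a constant factor**, by a lower bound and a matching learner. **3) For a fixed Gaussian distribution we find the resulting sample complexity up to logarithms.** The exponent of the dimension is $5/4$.

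## 2 Related Work

Ji & Zhu (2020) tightened the risk bound of Phuong & Lampert (2019) and extended it to linearized networks. Zhao & Zhu (2023) compared hard and soft labels over finite domains. Neither work treats monotonicity as a constraint on the learner.

Monotonicity of the *expected* risk is better understood. Empirical risk minimization can violate it (Loog et al., 2019), but Bousquet et al. (2022) showed that every classification rule can be made monotone in this sense at a vanishing cost. Our results show that no such transformation exists for strong monotonicity. Our upper bound borrows their idea of degrading the output on purpose, to leave room for later corrections.

Ma et al. (2018) showed that certain learners improve when a teacher deletes examples. Larsen et al. (2026) and Johny (2026) study adversarial insertions of correctly labelled examples, and the latter excludes certain monotone compression schemes for a specially constructed class. We know of no earlier lower bound specific to strongly monotone learners of halfspaces. The best available one was the unconstrained $\Omega(d/\epsilon)$ (Long, 1995), which is attained on Gaussian data (Balcan & Long, 2013).

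Two of our tools come from elsewhere. Lemma B.1 restates the Steiner point estimate of Bubeck et al. (2020) for chasing nested convex bodies. The integration by parts in our lower bounds is modelled on the van Trees inequality (Gill & Levit, 1995).

## 3 Background: Strong Monotonicity

Throughout, $c,C>0$ denote absolute constants, and $d$ exceeds a sufficiently large absolute constant. Let $\mathbb S$ be the unit sphere of $\mathbb R^d$.

A *task* $(P,w)$ consists of an input distribution $P$ and a teacher $w\in\mathbb S$. An example is a pair $(x,y)$ with $y=\operatorname{sign}(w\cdot x)$, and $z=yx$ is its *signed input*. We write $T_n$ for the set of the first $n$ i.i.d. examples. The *risk* $R(f)$ of a vector $f$ is the probability that $\mathbb 1\{f\cdot x\ge0\}\ne\mathbb 1\{w\cdot x\ge0\}$.

A *dataset* $S$ is a finite set of examples that some teacher separates strictly. Its *version space* is
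$$V(S)=\{w\in\mathbb S:\ z\cdot w\ge0\text{ for all signed inputs }z\text{ of }S\},$$
and $D(S)$ is the Euclidean diameter of $V(S)$.

A *learner* is a measurable map $S\mapsto f_S\in\mathbb S\cup\{0\}$. Its angle to the teacher is $\alpha(f,w)=\arccos(f\cdot w)$. The output $0$ represents an untrained student and has angle $\pi/2$.

**Definition.** A learner is *$N$-monotone* if $\alpha(f_T,w)\le\alpha(f_S,w)$ for all datasets $S\subseteq T$ with $|T|\le N$ and all $w\in V(T)$. It is *strongly monotone* if this holds for $N=\infty$.

This is the property in Lemma 1 of Phuong & Lampert (2019), stated for hard labels. They use the unsigned angle, which equals $\alpha$ both for the distilled student and for the learner we construct.

By homogeneity, the definition says that $v\cdot(f_T-f_S)\ge0$ whenever $z\cdot v\ge0$ for all signed inputs $z$ of $T$. Applying this to $v\pm(r/\mu)u$, with $r,\mu>0$, gives the form we will use:
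$$z\cdot v\ge r\ \text{ and }\ |z\cdot u|\le\mu\ \text{ for all such }z\quad\Longrightarrow\quad |u\cdot(f_T-f_S)|\le\frac\mu r\,v\cdot(f_T-f_S).\tag{1}$$
In words, a sideways move must be paid for by progress towards the teacher.

## 4 Limits of Strongly Monotone Learning

Section 4.1 shows that strongly monotone learners can fail with unlimited data. Section 4.2 gives matching bounds on what they can achieve. Section 4.3 proves the inequality behind the negative results.

### 4.1 What Can a Monotone Student Learn?

**Theorem 1 (No weak learning).** *Let $\delta_d=C(\log d/d)^{1/6}$. For every strongly monotone learner there is a task $(P,w)$ on which, with probability at least $1-\delta_d$,*
$$R(f_{T_n})\ge\tfrac12-\delta_d\qquad\text{for all }n.$$
*The distribution $P$ has a density, bounded support and balanced classes, and $|w\cdot x|\ge\|x\|/d$ almost surely.*

This task is easy by the usual standards. Any classifier that fits the hard labels has risk $O(d\log n/n)$. Since $P$ has a density, distillation has zero risk for $n\ge d$ (Phuong & Lampert, 2019, Theorem 1).

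A weaker form of the failure occurs on the most symmetric data with a margin.

**Theorem 2 (Spherical data with a margin).** *Let $0<\tau\le1$, and let $P_w$ be uniform on $\{x\in\mathbb S:|w\cdot x|>\tau/\sqrt d\}$. For every strongly monotone learner there is a $w$ such that on the task $(P_w,w)$, with probability at least $1/2$, we have $R(f_{T_n})\ge c\tau$ for all $n$.*

On these tasks the risk is a nondecreasing function of the angle alone, and it equals $\alpha/\pi$ when $\tau=0$. For unit-norm inputs, strong monotonicity is therefore the same as asking that added data never raise the *risk* on any task of the family with $0\le\tau\le1$.

### 4.2 How Fast Can a Monotone Student Learn?

Any point of the version space is within angle $\frac\pi2D(S)$ of the teacher. We measure monotone learners against this benchmark:
$$\operatorname{price}(d,N)=\inf_{f\ N\text{-monotone}}\ \ \sup_{|S|\le N,\ w\in V(S)}\frac{\alpha(f_S,w)}{D(S)}.$$

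**Theorem 3 (Price of monotonicity).** *Let $\kappa=(d\min\{d,\log N\})^{1/4}$. For $d^2\le N\le\infty$,*
$$c\kappa\le\operatorname{price}(d,N)\le C\kappa .$$
*The upper bound holds for all $N\ge d$.*

The price is thus of order $(d\log d)^{1/4}$ for datasets of polynomial size, and $\sqrt d$ for unrestricted ones.

*Proof sketch.* The learner starts from the Steiner point of the version space, whose movement is bounded by the decrease of a potential. It then steps away from this point by an amount that depends on the potential. When data are added, the step shortens enough to pay for the movement. For the lower bound, we apply Lemma 1 below to $N$ Gaussian points. This gives a dataset with $D(S)\le C/\kappa$ on which the angle exceeds $1/20$. ∎

Our last result concerns one fixed input distribution, which does not depend on the teacher. Let $d_2=\lfloor d/2\rfloor$, $d_1=d-d_2$, and
$$P_0=\mathcal N(0,\Sigma/d),\qquad\Sigma=\operatorname{diag}(I_{d_1},2I_{d_2}).$$

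**Theorem 4 (Gaussian data).** *For $n\ge d$ and $2n\le N\le\infty$, on the tasks $(P_0,w)$,*
$$c\min\Big\{1,\frac{d^{5/4}}{n\log^2n}\Big\}\le\inf_{f\ N\text{-monotone}}\ \sup_w\ \mathbb E\,R(f_{T_n})\le C\,\frac{d^{5/4}\min\{d,\log N\}^{1/4}}{n}.$$

For $N$ polynomial in $n$ the bounds agree up to logarithms. Risk $\epsilon$ then takes $\tilde\Theta(d^{5/4}/\epsilon)$ examples, against $\Theta(d/\epsilon)$ without monotonicity and at most $d$ with soft labels.

The full proofs of Theorems 3 and 4 are in the Supplementary Material.

### 4.3 Proof of Theorems 1 and 2

Call $X\subset\mathbb R^d$ *$\mu$-incoherent* if $\|x\|\le5$ on $X$ and there is a symmetric matrix $Y$ with
$$\|Y\|\le1,\qquad\operatorname{tr}Y\ge d/4,\qquad|x^\top Yx'|\le\mu\ \text{ for all }x,x'\in X.$$
The case $x=x'$ is included. We will obtain small values of $\mu$ by taking $Y$ indefinite.

Let $\Pi_w=I-ww^\top$, and define the tangent vector field $\xi_f(w)=\Pi_wY(w-f)$ on $\mathbb S$. For a smooth map $A$ with Jacobian $A'$, the spherical divergence of $\Pi_wA(w)$ is $\operatorname{tr}(\Pi_wA')-(d-1)\,w\cdot A$. Hence
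$$\operatorname{div}\xi_f(w)\ge d/4-1-d\|w-f\|.\tag{2}$$

For finite $X$, let $S_t(w)$ consist of the points $x\in X$ with $|w\cdot x|>t$, labelled by $w$.

**Lemma 1.** *Let $X$ be finite and $\mu$-incoherent, let $0<\gamma\le\mu$, and let $f$ be $|X|$-monotone. For $w$ uniform on $\mathbb S$ and $\epsilon>0$,*
$$\mathbb P\big[\alpha(f_{S_\gamma(w)},w)\le\epsilon\big]\le8\epsilon+\frac{36}d+\frac{80\,\epsilon}{d\gamma}+\frac{192\,\mu\epsilon^2}{d\gamma^2}.\tag{3}$$

*Proof.* Denote the probability by $p$. We may assume $\epsilon\le1/8$. Choose a smooth nonincreasing $\phi$ that equals $1$ on $(-\infty,\epsilon^2]$, equals $0$ on $[4\epsilon^2,\infty)$, and has $|\phi'|\le\epsilon^{-2}$. For a dataset $S$ put
$$q_S(w)=2-2f_S\cdot w,\qquad\phi_S=\phi(q_S),\qquad\eta_S=\phi_S\,\xi_{f_S}.$$
Where $q_S\le4\epsilon^2$, we have $f_S\ne0$ and $\|w-f_S\|\le2\epsilon$. The spherical gradient $-2\Pi_wf_S$ of $q_S$ has norm at most $4\epsilon$ there. By (2),
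$$\operatorname{div}\eta_S\ge\phi_S\,d/4-9-2d\epsilon\quad\text{on }\mathbb S.$$
For $t\le\gamma$ we have $S_t(w)\supseteq S_\gamma(w)$, so monotonicity gives $\mathbb E\,\phi_{S_t(w)}(w)\ge p$. Therefore
$$J:=\int_{\gamma/2}^{\gamma}\mathbb E\big[(\operatorname{div}\eta_S)(w)\big|_{S=S_t(w)}\big]\,dt\ \ge\ \frac\gamma2\Big(\frac{dp}4-9-2d\epsilon\Big).\tag{4}$$

We now bound $J$ from above. For fixed $t$, the dataset $S_t(w)$ is constant on each region cut out by the walls $\{w:z\cdot w=t\}$, $z\in X\cup(-X)$. At a generic point of a wall, let $S$ be the dataset on the side $z\cdot w<t$ and $T\supset S$ the dataset on the other side.

Apply the divergence theorem to every region. Each wall contributes the integral of $(\eta_S-\eta_T)\cdot\Pi_wz/\|\Pi_wz\|$. The spherical gradient of $z\cdot w$ is $\Pi_wz$, so integrating over $t$ with the coarea formula gives
$$J=\mathbb E\sum_{z:\ \gamma/2\le z\cdot w\le\gamma}z\cdot(\eta_S-\eta_T)(w).\tag{5}$$
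Here $S$ and $T$ are the datasets just before and after the threshold falls below $z\cdot w$. For almost every $w$, these pairs are the consecutive steps of one increasing chain.

To bound one step, write
$$\eta_S-\eta_T=\phi_S\,\Pi_wY(f_T-f_S)-(\phi_T-\phi_S)\,\xi_{f_T}.\tag{6}$$
Monotonicity gives $q_T\le q_S$ and $\phi_T\ge\phi_S$. The second term therefore contributes at most $10\epsilon(\phi_T-\phi_S)$ to (5).

The first term contributes $\phi_S\,u\cdot(f_T-f_S)$, where $u=Y(z-(z\cdot w)w)$. Every signed input $z'$ of $T$ has $z'\cdot w\ge\gamma/2$ and $|z'\cdot u|\le\mu+5\gamma\le6\mu$. By (1), this contribution is at most
$$\frac{12\mu}\gamma\,\phi_S\,w\cdot(f_T-f_S)=\frac{6\mu}\gamma\,\phi(q_S)(q_S-q_T)\le\frac{6\mu}\gamma\int_{q_T}^{q_S}\phi .$$
Both bounds telescope along the chain. Since $\int_0^\infty\phi\le4\epsilon^2$, we get $J\le10\epsilon+24\mu\epsilon^2/\gamma$. Comparing with (4) proves (3). ∎

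The bound does not depend on $|X|$, so it extends to unlimited data.

**Lemma 2.** *Let $Q$ be a distribution with $\mu$-incoherent support, and let $0<\gamma\le\mu$. Let $I\subseteq(\gamma,\infty)$ be an interval with $Q(|w\cdot x|\in I)>0$ for all $w\in\mathbb S$, and let $Q_w$ be $Q$ conditioned on this event. For every strongly monotone learner and $\epsilon>0$, there is a $w$ such that on the task $(Q_w,w)$,*
$$\mathbb P[\exists n:\alpha(f_{T_n},w)\le\epsilon]$$
*is at most the right-hand side of (3).*

*Proof.* Draw $x_1,x_2,\dots$ i.i.d. from $Q$, and an independent uniform $w$. Let $E_m$ be the event in (3) for $X=\{x_1,\dots,x_m\}$. By strong monotonicity these events increase with $m$, so their union also obeys (3). Fix a $w$ for which the conditional probability of the union obeys it.

The subsequence of points with $|w\cdot x_i|\in I$ is i.i.d. from $Q_w$. Each of its initial segments is contained in $S_\gamma(w)$ for some $m$. If the angle on that segment is at most $\epsilon$, strong monotonicity implies $E_m$. ∎

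*Proof of Theorem 1.* We use the Gaussian facts collected in Lemma A.1. Take the set $X$ of part (d) with $N=d^2$. Let $Q$ be the law of $\pm x+b$, where the sign, the point $x\in X$ and the point $b$ in the ball of radius $1/d$ are independent and uniform.

Then $Q$ is symmetric and has a density. Its support is $\mu$-incoherent for $\mu=2\mu_N\le C\sqrt{\log d/d}$. A shift by $b$ changes $P_0$ by at most $d^{-1/2}$ in total variation. Hence $|Q(A)-P_0(A)|\le Cd^{-1/2}$ for every intersection $A$ of at most three affine halfspaces.

Set $\epsilon=\mu^{1/3}$, $\gamma=\epsilon^2/\sqrt d$ and $I=(\gamma,2\gamma)$. Since $d^{-1/2}\le\mu=\epsilon^3$, we have $\gamma\le\mu$, and the right-hand side of (3) is at most $C\epsilon$. By part (b), the band $B_w=\{x:w\cdot x\in I\}$ has $Q$-measure at least $c\epsilon^2-C\epsilon^3>0$. Lemma 2 gives a task $(Q_w,w)$ on which all the learner's angles exceed $\epsilon$, with probability at least $1-C\epsilon$.

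For a unit vector $f$ with $\alpha(f,w)>\epsilon$, symmetry and part (b) give
$$R(f)=Q(f\cdot x<0\mid B_w)\ge P_0(f\cdot x<0\mid B_w)-C\epsilon\ge\Phi(-4\epsilon)-C\epsilon\ge\tfrac12-C'\epsilon,$$
where $\Phi$ is the standard normal distribution function. Also $R(0)=1/2$. Finally, $|w\cdot x|/\|x\|\ge\gamma/5\ge d^{-5/6}/5\ge1/d$. ∎

*Proof of Theorem 2.* Apply Lemma 2 with $Q$ uniform on $\mathbb S$, $Y$ the identity, $\mu=1$, $\gamma=\tau/\sqrt d$, $I=(\gamma,\infty)$ and $\epsilon=\tau/50$. The bound is at most $0.24+36/d+1.6/\sqrt d\le1/2$.

Let $f=w\cos\alpha+u\sin\alpha$, with a unit vector $u\perp w$ and $\alpha>\tau/50$. Then $f$ misclassifies every $x$ with
$$\sqrt d\,(w\cdot x,\ u\cdot x)\in(\tau,2\tau)\times(-101,-100).$$
Under $Q$, this pair has density $\frac{d-2}{2\pi d}(1-\|\cdot\|^2/d)^{(d-4)/2}$, which is at least $c$ on the rectangle. So $R(f)\ge c\tau$. The same holds for $f=0$. ∎

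## 5 Why Does Monotonicity Need Soft Labels?

The proofs point to three factors.

### 5.1 Data Geometry

Soft labels confine the teacher to an affine subspace, and the distilled student moves orthogonally to it. All remaining teachers therefore agree on how much an update helps.

Hard labels leave a full-dimensional set of teachers, and each update must help all of them. A student at angle $\epsilon$ has only about $\epsilon^2$ of progress left to pay for its moves. By (3), this suffices only if $\epsilon$ is at least of order $\gamma\sqrt{d/\mu}$, in the range where the last term dominates. A margin keeps the version space large forever, so here it is harmful.

### 5.2 Order Independence

Like batch distillation, our learners see a set of examples. An order-dependent rule can avoid increasing its angle when an example is *appended*, by reflecting its weight vector whenever it errs (Dasgupta et al., 2009). Our results concern the full requirement that a dataset be at least as good as each of its subsets.

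### 5.3 Label Precision

Suppose that teachers may have any norm, and that the learner only sees which of finitely many fixed intervals contains the logit. On bounded inputs, the rounded labels of all sufficiently short teachers are one fixed function of their hard labels. A strongly monotone learner for rounded labels thus yields one for hard labels, and Theorem 1 applies to it. In the worst case, no fixed finite precision suffices.

## 6 Conclusion

We have shown that with hard labels, strong monotonicity a) rules out distribution-free weak learning, b) costs a factor $\Theta((d\min\{d,\log N\})^{1/4})$ in angle, and c) costs a polynomial factor in sample size on a well-conditioned Gaussian. This confirms, for all learners, the view that the property sets distillation apart. It also limits the property's use as a design principle.

Two questions remain open. For $N=\infty$, Theorem 4 leaves a gap between $d^{5/4}$ and $d^{3/2}$. Its lower bound also uses two distinct variances, and we do not know the exponent for isotropic Gaussian data without a margin.

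## References

- Balcan, M.-F. and Long, P. M. Active and passive learning of linear separators under log-concave distributions. *COLT*, 2013.
- Borwein, P. and Erdélyi, T. *Polynomials and Polynomial Inequalities*. Springer, 1995.
- Bousquet, O., Daniely, A., Kaplan, H., Mansour, Y., Moran, S., and Stemmer, U. Monotone learning. *COLT*, 2022.
- Bubeck, S., Klartag, B., Lee, Y. T., Li, Y., and Sellke, M. Chasing nested convex bodies nearly optimally. *SODA*, 2020.
- Cover, T. M. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers*, 1965.
- Dasgupta, S., Kalai, A. T., and Monteleoni, C. Analysis of perceptron-based active learning. *JMLR*, 2009.
- Gill, R. D. and Levit, B. Y. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- Ji, G. and Zhu, Z. Knowledge distillation in wide neural networks: Risk bound, data efficiency and imperfect teacher. *NeurIPS*, 2020.
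- Johny, J. S. When does more correct data hurt? Insertion-stability and the limits of dimension-based theory. arXiv:2608.14020, 2026.
- Larsen, K. G., Pabbaraju, C., and Shetty, A. Learning with monotone adversarial corruptions. arXiv:2601.02193, 2026.
- Long, P. M. On the sample complexity of PAC learning halfspaces against the uniform distribution. *IEEE Trans. Neural Networks*, 1995.
- Loog, M., Viering, T., and Mey, A. Minimizers of the empirical risk and risk monotonicity. *NeurIPS*, 2019.
- Ma, Y., Nowak, R., Rigollet, P., Zhang, X., and Zhu, X. Teacher improves learning by selecting a training subset. *AISTATS*, 2018.
- Phuong, M. and Lampert, C. H. Towards understanding knowledge distillation. *ICML*, 2019. arXiv:2105.13093.
- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Zhao, Q. and Zhu, B. Towards the fundamental limits of knowledge transfer over finite domains. arXiv:2310.07838, 2023.

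# Supplementary Material

## A Properties of the Gaussian Distribution

Let $Y=\operatorname{diag}\big(I_{d_1},-\frac{d_1}{2d_2}I_{d_2}\big)$. Then $\|Y\|\le1$, $\operatorname{tr}Y=d_1/2\ge d/4$, and $\operatorname{tr}(Y\Sigma)=0$. Put $\mu_N=C_0\sqrt{\log N/d}$ for a large absolute constant $C_0\ge1$.

**Lemma A.1.** *Let $f,w\in\mathbb S$ have angle $\alpha>0$, and let $d\le N\le e^d$.*

*(a) On the task $(P_0,w)$, we have $\alpha/(2\pi)\le R(f)\le2\alpha/\pi$.*

*(b) Let $\gamma=\tau/\sqrt d$ with $0<\tau\le1$, and $B_w=\{x:\gamma<w\cdot x<2\gamma\}$. Then $P_0(B_w)\ge c\tau$ and $P_0(f\cdot x<0\mid B_w)\ge\Phi(-4\tau/\alpha)$.*

*(c) With probability at least $1-N^{-10}-e^{-2d}$, a sample of $N$ points from $P_0$ satisfies $\|x\|\le4.95$ and $|x^\top Yx'|\le\mu_N$ for all its points $x,x'$.*

*(d) Some set $X$ of $N$ points satisfies the bounds in (c) and has empirical measure within $C\sqrt{d/N}$ of $P_0$ on every intersection of at most three affine halfspaces.*

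*Proof.* (a) Let $\beta$ be the angle between $\Sigma^{1/2}f$ and $\Sigma^{1/2}w$, so that $R(f)=\beta/\pi$. The map $v\mapsto\Sigma^{1/2}v/\|\Sigma^{1/2}v\|$ and its inverse are $\sqrt2$-Lipschitz for geodesic distance on $\mathbb S$. Hence $\alpha/2\le\beta\le2\alpha$.

(b) The standard deviation of $w\cdot x$ lies between $\sqrt{1/d}$ and $\sqrt{2/d}$, which gives the first claim. On $B_w$ its standardized value $\zeta$ lies in $(0,2\tau)$. Given $\zeta$, the event $f\cdot x<0$ has probability $\Phi(-\zeta\cot\beta)$, and $\cot\beta\le1/\beta\le2/\alpha$.

(c) For a standard Gaussian vector $g$, we have $\mathbb P[\|g\|>3.5\sqrt d]\le e^{-3d}$. A union bound handles the norms. Each $x^\top Yx'$ is an average of $d$ independent sub-exponential variables and has mean zero. For $x=x'$ this uses $\operatorname{tr}(Y\Sigma)=0$. By Bernstein's inequality,
$$\mathbb P[|x^\top Yx'|>\mu_N]\le2e^{-cd\min\{\mu_N,\mu_N^2\}}\le N^{-12}.$$
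A union bound over pairs finishes the claim.

(d) These intersections form a class of VC dimension $O(d)$. The expected uniform deviation is therefore $O(\sqrt{d/N})$ (Vershynin, 2018, Theorem 8.3.23). By Markov's inequality and (c), a random sample works with positive probability. ∎

## B Proof of Theorem 3

### B.1 The Lower Bound

Replace $N$ by $\min\{N,\lfloor e^{d/C_0^2}\rfloor\}$. This preserves $N\ge d^2$, changes $\kappa$ by at most a constant factor, and ensures $\mu:=\mu_N\le1$.

Take $X$ from Lemma A.1(d). Set $\tau=\sqrt\mu$, $\gamma=\tau/\sqrt d\le\mu$ and $\epsilon=1/20$. The right-hand side of (3) equals $0.88+36/d+4/\sqrt{d\mu}<1$. So there is a $w$ for which $S=S_\gamma(w)$ satisfies $\alpha(f_S,w)>1/20$.

Suppose that $w'$ has angle at least $\theta=16\tau/\sqrt{\log N}$ to $w$. Note that $\tau\ge d^{-1/4}\ge N^{-1/8}$ and $\Phi(-s)\ge ce^{-s^2}$. By Lemma A.1(b),
$$P_0\big(B_w\cap\{w'\cdot x<0\}\big)\ge c\tau\,\Phi\big(-\tfrac14\sqrt{\log N}\big)\ge cN^{-3/16}.$$
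This exceeds $C\sqrt{d/N}$, which is at most $CN^{-1/4}$. The set therefore contains a point of $X$, and $w'\notin V(S)$. Thus $D(S)\le2\theta\le C(d\log N)^{-1/4}$, and $\alpha(f_S,w)/D(S)\ge c\kappa$. ∎

### B.2 The Upper Bound

Assume $N\ge d$, and consider only datasets of size at most $N$. The following lemma adapts Theorems 2.1 and 3.3 of Bubeck et al. (2020).

**Lemma B.1.** *There are points $s(S)\in\operatorname{conv}V(S)$ and numbers $0\le\Psi(S)\le4\kappa^2D(S)$ such that $\|s(S)-s(T)\|\le\Psi(S)-\Psi(T)$ whenever $S\subseteq T$.*

*Proof.* Let $g$ be a standard Gaussian vector and $\sigma_S(g)=\max_{w\in V(S)}g\cdot w$. Put $G(S)=\mathbb E\,\sigma_S(g)\in[0,\sqrt d\,D(S)]$. The Steiner point
$$s(S)=\mathbb E[g\,\sigma_S(g)]=\mathbb E\,\nabla\sigma_S(g)$$
lies in $\operatorname{conv}V(S)$. For $S\subsetneq T$, the function $\Delta=\sigma_S-\sigma_T$ is positively homogeneous and satisfies $0\le\Delta(g)\le D(S)\|g\|$.

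If $\log N\ge d$, we use
$$\|s(S)-s(T)\|\le\mathbb E[\|g\|\Delta]=\frac{\mathbb E\|g\|^2}{\mathbb E\|g\|}\,\mathbb E\Delta\le2\sqrt d\,\mathbb E\Delta$$
and take $\Psi=2\sqrt d\,G$.

Otherwise let $L=\sqrt{6\log N}$. For a unit vector $u$, Cauchy–Schwarz gives
$$\mathbb E[(u\cdot g)\Delta]\le L\,\mathbb E\Delta+D(S)\,\mathbb E[(u\cdot g-L)_+\|g\|]\le L\,\mathbb E\Delta+D(S)\sqrt d\,e^{-L^2/4}.$$
The last term is at most $D(S)/N$. Take $\Psi(S)=L\,G(S)+(1-|S|/N)D(S)$, whose second term drops by at least $D(S)/N$ from $S$ to $T$. ∎

**The learner.** Let $h(S)=6(\kappa D(S)+\Psi(S)/\kappa)$. This quantity does not increase when data are added, and $6\kappa D\le h\le30\kappa D$. If $h(S)>1/10$, output $0$.

Otherwise $D(S)\le1/60$. Let $j=1$ if $|w_1|\le0.8$ throughout $V(S)$, and $j=2$ if not. In both cases $|w_j|\le0.8$ on $V(S)$. Write each $w\in V(S)$ as
$$w=\sin a(w)\,e_j+\cos a(w)\,u(w),$$
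where $a(w)=\arcsin w_j$, and $u(\cdot)$ sets coordinate $j$ to zero and normalizes.

The function $a$ is $2$-Lipschitz on $V(S)$. The map $u$ is $2$-Lipschitz on $\operatorname{conv}V(S)$, because there it normalizes vectors of length at least $1/2$. Define
$$b_S=\min_{V(S)}a-j\,h(S),\qquad v_S=u(s(S)),\qquad f_S=\sin b_S\,e_j+\cos b_S\,v_S .$$
Note that $|b_S|\le\arcsin0.8+0.2<\pi/2$.

**Accuracy.** Fix $w\in V(S)$ with coordinates $a,u$. Then $f_S\cdot w=F(b_S,v_S)$, where
$$F(b,v)=\cos(a-b)-\tfrac12\cos a\cos b\,\|u-v\|^2.$$
We have $\|u-v_S\|\le2D(S)$ and $jh(S)\le a-b_S\le jh(S)+2D(S)$. The formula for $F$ shows that the angle is at least $a-b_S$. The triangle inequality shows that it is at most $a-b_S+\frac\pi2\|u-v_S\|$. Hence
$$j\,h(S)\le\alpha(f_S,w)\le(j+1)\,h(S)\le0.3.\tag{7}$$
If instead the output is $0$, its angle is $\pi/2\le16h(S)$. In all cases $\alpha(f_S,w)\le480\,\kappa D(S)$.

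**Monotonicity.** Let $S\subseteq T$ and $w\in V(T)$. If $f_S=0$ there is nothing to prove, since no angle exceeds $\pi/2$. Otherwise $f_T\ne0$ as well.

The index $j$ can only change from $2$ to $1$. If it does, (7) gives
$$\alpha(f_T,w)\le2h(T)\le2h(S)\le\alpha(f_S,w).$$

Suppose that $j$ is unchanged. Then $b_T-b_S\ge h(S)-h(T)\ge0$, and
$$\|v_S-v_T\|\le2(\Psi(S)-\Psi(T))\le\tfrac\kappa3(b_T-b_S).$$
Changing $v$ therefore loses at most
$$|F(b_S,v_T)-F(b_S,v_S)|\le2D(S)\|v_S-v_T\|\le\tfrac19h(S)(b_T-b_S).$$
For $b\in[b_S,b_T]$ we have $6D(T)\le h(T)\le a-b\le0.3$, so
$$\partial_bF(b,v_T)\ge\sin(a-b)-2D(T)^2\ge\tfrac12(a-b).$$
Integrating, changing $b$ gains at least
$$F(b_T,v_T)-F(b_S,v_T)\ge\tfrac14(a-b_S)(b_T-b_S)\ge\tfrac14h(S)(b_T-b_S).$$
The gain covers the loss, so $f_T\cdot w\ge f_S\cdot w$. ∎

## C Proof of Theorem 4

Balcan & Long (2013, Theorem 6) prove the following for centered log-concave inputs. With probability at least $1-\delta$, every homogeneous halfspace consistent with $n$ examples has risk at most $C(d+\log(1/\delta))/n$. With Lemma A.1(a), integrating the tail gives
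$$\mathbb E\,D(T_n)\le Cd/n.\tag{8}$$
The upper bound follows from (8), Theorem 3 and Lemma A.1(a). The last of these also holds for $f=0$.

For the lower bound, draw $w$ uniformly from $\mathbb S$ and write $f_m=f_{T_m}$. It suffices to bound $\mathbb E\,\alpha(f_n,w)$ from below. Given $T_m$, the teacher is uniform on $V(T_m)$.

Put $\rho=d/(20n)$. For $n\le m\le2n$, the inputs cut $\mathbb S$ into at most $2(em/(d-1))^{d-1}\le\rho^{-(d-1)}$ cells (Cover, 1965). This bounds the expected reciprocal of the normalized volume of $V(T_m)$. A cap of Euclidean radius $s$ has normalized volume at most $s^{d-1}$. So any unit vector $w'$ that is independent of $w$ given $T_m$ satisfies
$$\mathbb P[\|w-w'\|\le s]\le(s/\rho)^{d-1}.\tag{9}$$
In particular, we recover the classical bound
$$\mathbb E\,\alpha(f_n,w)\ge\rho/4.\tag{10}$$
This proves the claim when $\log^2n\ge d^{1/4}$. From now on assume $\log n\le d^{1/8}$, and put $k=\lceil\log2n\rceil$. Then $4(k+1)\le d-1$.

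The teacher now has no margin. The next lemma will show that its posterior mean does.

**Lemma C.1.** *Let $n<m\le2n$ and $j\le m$. Given $T_m$, the variable $z_j\cdot w$ almost surely has a continuous density on $[0,\infty)$. Its supremum $H_j$ satisfies*
$$(\mathbb EH_j^k)^{1/k}\le K:=Ck^{3/2}n/\sqrt d .$$

*Proof.* Let $S$ be $T_m$ without example $j$, let $\nu$ be uniform on $V(S)$, and put $\psi(t)=\int e^{it\,x_j\cdot v}\,\nu(dv)$. The input $x_j$ is independent of $S$. If $w'$ is a second, independent draw from $\nu$, averaging over $x_j$ gives
$$\mathbb E|\psi(t)|^2\le\mathbb E\exp\big(-t^2\|w-w'\|^2/(2d)\big).$$
By (9), $\mathbb E\|w-w'\|^{-2(k+1)}\le2\rho^{-2(k+1)}$. Also $e^{-y}\le((k+1)/y)^{k+1}$ for $y>0$. With $\Lambda=\sqrt{2d(k+1)}/\rho$, we obtain
$$\mathbb E|\psi(t)|\le\min\{1,\,2(\Lambda/|t|)^{k+1}\}.$$
Consequently $M=\frac1{2\pi}\int|t|^{k-1}|\psi(t)|\,dt$ satisfies $\mathbb EM\le\Lambda^k$. By Fourier inversion, the functions $F_\pm(t)=\nu(\pm x_j\cdot v>t)$ are $k$ times continuously differentiable, with $|F_\pm^{(k)}|\le M$.

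Given $S$ and $x_j$, the label $y$ has probability $\omega_y=F_y(0)$. The density in question is $-F_y'/\omega_y$.

Fix $t\ge0$ and let $\delta=(k!\,\omega_y/M)^{1/k}$. On $[t,t+\delta]$ we have $0\le F_y\le\omega_y$. So the Taylor polynomial of $F_y$ at $t$ of degree $k-1$ is bounded there by $2\omega_y$ in absolute value.

Markov's inequality for polynomials states that $\max|p'|\le2(\deg p)^2\max|p|/\delta$ on an interval of length $\delta$ (Borwein & Erdélyi, 1995). It yields $|F_y'(t)|\le4k^2\omega_y/\delta$, and hence
$$H_j\le4ek\,(M/\omega_y)^{1/k}.$$
Since $\mathbb E[1/\omega_y\mid S,x_j]\le2$, we conclude that $\mathbb EH_j^k\le2(4ek\Lambda)^k$. ∎

**Regular samples.** Put $r=1/(2e^{11}K)$ and $\mu=\mu_{2n}$. Call $T_m$ *regular* if its inputs satisfy the bounds of Lemma A.1(c) for sample size $2n$, and $H_j\le1/(2r)$ for all $j$. By Markov's inequality, $T_m$ is irregular with probability at most
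$$(2n)^{-10}+e^{-2d}+2n\,e^{-11k}\le n^{-10}.$$
A nonnegative variable with density at most $H$ has mean at least $1/(2H)$. For regular $T_m$, the posterior mean $\bar w=\mathbb E[w\mid T_m]$ thus satisfies
$$z_j\cdot\bar w\ge r\quad\text{for all }j\le m.\tag{11}$$

**The divergence argument.** Let $\epsilon=\min\{\frac1{16},\frac r4\sqrt{d/\mu}\}$. Let $\chi_T$ be the indicator that $\alpha(f_T,v)\le\epsilon$ for *all* $v\in V(T)$. By monotonicity, $\chi_S\le\chi_T$ when $S\subseteq T$ and $|T|\le2n$. In this section put $\eta_T=\chi_T\,\xi_{f_T}$. On $V(T)$ we have $\|\eta_T\|\le\epsilon$, and (2) gives $\operatorname{div}\eta_T\ge\chi_T\,d/8$.

Fix $n<m\le2n$ and write $T=T_m$. Let $S_j$ be $T$ without example $j$, and let $W_j=V(T)\cap x_j^\perp$. The conditional density of $z_j\cdot w$ at $0$ is
$$p_j=\frac{\operatorname{area}W_j}{\|z_j\|\operatorname{vol}V(T)}\le H_j .$$
Write $\langle\cdot\rangle_j$ for the average over $W_j$, taken as zero if $W_j$ has no area. The divergence theorem on $V(T)$ gives
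$$\frac d8\,\chi_T\le-\sum_{j\le m}p_j\,\langle z_j\cdot\eta_T\rangle_j .$$

Next, $\mathbb E[p_j\langle z_j\cdot\eta_{S_j}\rangle_j]=0$. Indeed, given $S_j$ and $x_j$, the two labels have the same facet $W_j$, the same value of $\omega_yp_j$, and opposite $z_j$. Adding these terms,
$$\frac d8\,\mathbb E\chi_T\le\sum_{j\le m}\mathbb E\Big[H_j\,\big\langle|z_j\cdot(\eta_{S_j}-\eta_T)|\big\rangle_j\Big].\tag{12}$$

The average in (12) is always at most $2\epsilon\|z_j\|$. By Hölder's inequality with exponents $4,4,2$, irregular samples contribute at most $Cn\cdot K\cdot n^{-5}\le1$ in total.

For regular samples, use (6) with $\chi$ in place of $\phi$. On $W_j$ we have $\Pi_wz_j=z_j$. By (11), we may apply (1) with $v=\bar w$ and $u=Yz_j$. Throughout $W_j$, this gives
$$|z_j\cdot(\eta_{S_j}-\eta_T)|\le5\epsilon(\chi_T-\chi_{S_j})+\frac\mu r\,\chi_{S_j}\,\bar w\cdot(f_T-f_{S_j}).$$
Both terms on the right are nonnegative for every sample, regular or not. Inside the expectation we may replace $\bar w$ by $w$, because the other factors are functions of the sample.

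Write $\chi_m=\chi_{T_m}$. By exchangeability and $m/(2r)\le n/r$, inequality (12) becomes
$$\frac d8\,\mathbb E\chi_m\le\frac nr\,\mathbb E\Big[5\epsilon(\chi_m-\chi_{m-1})+\frac\mu r\,\chi_{m-1}\,w\cdot(f_m-f_{m-1})\Big]+1 .$$

Average this over $m=n+1,\dots,2n$. The increments of $\chi_m$ sum to at most $1$. Once $\chi_{m-1}=1$, the remaining increments of $w\cdot f_m$ sum to at most $1-\cos\epsilon\le\epsilon^2/2$. Since $\chi_m\ge\chi_n$,
$$\mathbb E\chi_n\le\frac8d\Big(\frac{5\epsilon}r+\frac{\mu\epsilon^2}{2r^2}+1\Big)\le\frac{10}{\sqrt{d\mu}}+\frac14+\frac8d\le\frac12 .$$

**Conclusion of the proof.** If $\chi_n=0$, then $\alpha(f_n,w)\ge\epsilon-2D(T_n)$. By (8),
$$\mathbb E\,\alpha(f_n,w)\ge\epsilon/2-Cd/n .$$
By (10), $d/n\le80\,\mathbb E\,\alpha(f_n,w)$. Together these give $\mathbb E\,\alpha(f_n,w)\ge c\epsilon$. Finally,
$$r\sqrt{d/\mu}\ \ge\ c\,\frac{\sqrt d}{n\,k^{3/2}}\cdot\frac{d^{3/4}}{k^{1/4}}\ \ge\ c\,\frac{d^{5/4}}{n\log^2n},$$
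which proves the lower bound. ∎
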